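# Optimal Few-Shot Learning of a Shared Base Model under Arbitrary LoRA Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized fine-tuning is often modeled by a dense $m\times d$ base matrix that all clients share, plus a private rank-$r$ adapter for each client. Existing guarantees for this model need either infinitely many samples per client or adapters that share a subspace. We introduce **Whitened Federated LoRA (wFedLoRA)**, which learns an output metric together with the base and the adapters. Its objective is nonconvex, but we prove that every approximate fixed point of the method is statistically optimal. For multi-output linear regression with $N$ clients and $n$ examples each, it runs in polynomial time and attains the minimax prediction error $\sigma^2\big(r(m+\min\{n,d\})/n+md/(Nn)\big)$, with no logarithmic factor. It also recovers the base to this accuracy, up to a shift of rank $O(r)$. It needs only $n\gtrsim r$ and $Nn\gtrsim d$, and both conditions are necessary for base recovery. The adapters may have any magnitude, conditioning and alignment, and may be chosen after the data are drawn.

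## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al. 2022) specializes a model by adding a low-rank matrix to a base weight matrix. It helps only when the base is within low rank of the tasks to be served, so the base should itself be learned from related tasks. Block et al. (2024) formalized this problem for linear models. They showed that ordinary pooled training fails, because it absorbs the average adapter, whose rank grows with the number of tasks. They also showed that training the base and the adapters jointly succeeds at a global minimum. Their analysis gives every training task infinitely many samples, takes the adapters to be symmetric and in general position, and proves efficient optimization for two tasks.

This leaves a basic question open. *How much data per client does it take to learn an adaptable base, and can a polynomial-time method use that data optimally?* The question is hardest when each client has fewer examples than input dimensions. Then no client can estimate its own model, so there are no local estimates to compare or aggregate.

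Our contributions answer this question up to constant factors. We give an alternating minimization method with closed-form steps, started from the zero base. We prove that $O(r)$ examples per client and $O(d)$ examples in total suffice for it to learn the base and reach the minimax prediction error, with no assumption on the adapters beyond their average rank (Theorem 1). We also prove matching lower bounds on the error and on both sample sizes (Theorem 2). To our knowledge, this is the first finite-sample, polynomial-time guarantee for this model with unrestricted adapters.

## 2 Background and Problem Setup

**Shared base and private adapters.** Client $i\in[N]$ holds $n$ pairs $(x_{ij},y_{ij})\in\mathbb R^d\times\mathbb R^m$ with

$$y_{ij}=(W^*+\Delta_i)x_{ij}+z_{ij}.\tag{1}$$

The base $W^*\in\mathbb R^{m\times d}$ is arbitrary. Put $p=\min\{n,d\}$. As in reduced-rank regression (Bunea, She, and Wegkamp 2011) and in Block et al. (2024), we measure prediction error at the observed inputs. The error and the target rate are

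$$\mathrm{Err}=\frac1{Nn}\sum_{i,j}\big\|(\widehat W+\widehat\Delta_i-W^*-\Delta_i)x_{ij}\big\|^2,\qquad \mathcal R=\sigma^2\Big(\frac{r(m+p)}{n}+\frac{md}{Nn}\Big).$$

**Notation.** We write $\operatorname{av}$ for $\frac1N\sum_i$. For matrices, $\|\cdot\|$ is the operator norm and $\varsigma_j(\cdot)$ is the $j$-th largest singular value. Projectors are orthogonal, and scalar functions act on symmetric matrices through their eigenvalues. A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Compression.** Let $\widetilde X_i,\widetilde Y_i,\widetilde Z_i$ have columns $x_{ij},y_{ij},z_{ij}$. Using only $\widetilde X_i$, choose $O_i\in\mathbb R^{n\times p}$ with orthonormal columns whose span contains the row space of $\widetilde X_i$. Define $X_i,Y_i,Z_i$ by multiplying the three matrices on the right by $O_i/\sqrt{2n}$. Then

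$$Y_i=(W^*+\Delta_i)X_i+Z_i,\qquad X_iX_i^\top=\widetilde X_i\widetilde X_i^\top/(2n).$$

## 3 Whitened Federated LoRA (wFedLoRA)

**Algorithm.** The server holds a base $W$, a scale $0<t\le\nu^{-2}$ and an output metric $0\prec Q\preceq I_m$. Client $i$ holds a weight matrix $0\prec\Omega_i\preceq I_p$, which encodes its adapter (Appendix B). With residuals $R_i=Y_i-WX_i$, the objective is

$$J=\operatorname{av}\big[t\operatorname{tr}(QR_i\Omega_iR_i^\top)-\log\det\Omega_i\big]-\alpha\log\det Q-k\log(t\nu^2).\tag{2}$$

Here $\alpha\asymp1$, $k\asymp p$ and $\nu^2\asymp\sigma^2(m+p)/n$. Appendix C lists the values, none of which depends on $r$.

Let $w(x)=\min\{1,1/x\}$, with $w(0)=1$. Start from $W=0$, $Q=I$ and $t=(\nu^2+\operatorname{av}\|Y_i\|_F^2)^{-1}$. Each round has four steps.

- The server sends $(W,t,Q)$ to the clients.
- Client $i$ sets $\Omega_i=w(tR_i^\top QR_i)$ and returns $X_i\Omega_iX_i^\top$, $Y_i\Omega_iX_i^\top$ and $Y_i\Omega_iY_i^\top$.
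- The server computes
$$W^+=(\operatorname{av}Y_i\Omega_iX_i^\top)(\operatorname{av}X_i\Omega_iX_i^\top)^{-1},\qquad M=\operatorname{av}(Y_i-W^+X_i)\Omega_i(Y_i-W^+X_i)^\top.$$
It takes the largest $t^+\le\nu^{-2}$ with $\sum_j\min\{t^+\varsigma_j(M),\alpha\}\le k$, and sets $Q^+=w(t^+M/\alpha)$.
- If $(W^+,t^+,Q^+)$ lowers $J$ by more than $\alpha$, the server adopts it. Otherwise it stops and outputs $\widehat W=W$.

Finally, client $i$ sets $\widehat\Delta_i=P_iR_iX_i^\dagger$. Here $P_i$ projects onto the left singular vectors of $R_i=Y_i-\widehat WX_i$ with singular value above $\nu$. If $\operatorname{av}X_iX_i^\top$ is singular, we skip the rounds and take $\widehat W=0$.

**Convergence Analysis.** We work under the following assumption.

**Assumption 1.** *The inputs $x_{ij}$ are independent and $1$-sub-Gaussian, and $\frac1{Nn}\sum_{i,j}\mathbb Ex_{ij}x_{ij}^\top\succeq\gamma I$. Given the inputs, the array of all noise entries is $\sigma$-sub-Gaussian. The numbers $\gamma,\sigma>0$ are known. The adapters satisfy $\operatorname{av}\operatorname{rank}\Delta_i\le r$ for some $r\ge1$, and they may depend on all inputs and noise.*

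Clients may therefore have different input distributions, including degenerate ones. Throughout, $C$ and $c$ are positive constants that depend only on $\gamma$.

**Theorem 1 (wFedLoRA).** *Suppose that Assumption 1 holds, $\min\{n,d\}\ge Cr$ and $Nn\ge Cd$. Then wFedLoRA stops within $Cp\log(2+\operatorname{av}\|Y_i\|_F^2/\nu^2)$ rounds. With probability at least $1-Ce^{-cd}-Ce^{-(m+p)}$, both of the following hold.*

*(a) $\widehat W-W^*=L+E$, where $\operatorname{rank}L\le Cr$ and $\|E\|_F^2\le C\mathcal R$.*

*(b) $\mathrm{Err}\le C\mathcal R$ and $\operatorname{av}\operatorname{rank}\widehat\Delta_i\le Cr$.*

*Moreover, $\mathbb E\,\mathrm{Err}\le C\mathcal R$.*

***Proof sketch.*** We compare the output with the least-squares base of an oracle that knows the adapters. In the learned metric, suppose the difference has $q$ singular values above $1$, and the remaining ones have squared sum $f^2$. A rank-one shift of any size changes a client's reweighted residual by $O(1)$ in Frobenius norm. Stationarity in $W$ therefore gives $f^2\lesssim q+r$. A large error direction appears in a constant share of the clients' residuals, which stationarity in $Q$ forbids unless the adapters mask it. This gives $q\lesssim r+f^2/K^2$ for a constant $K$ that we may take large. Together the two bounds give $q+f^2\lesssim r$. Finally, the metric matches the noise scale outside $O(r)$ directions. Appendices D and E give the full proof.

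The shift $L$ cannot be avoided, since a rank-$r$ matrix can be moved from the base into every adapter without changing the data. It is also harmless, since a new client absorbs it into its own adapter (Corollary 1). For noiseless data every $\sigma>0$ is valid, so $E$ can be made as small as desired at a cost logarithmic in the accuracy.

## 4 Lower Bounds

**Theorem 2.** *Let the inputs be standard Gaussian and the noise entries independent $N(0,\sigma^2)$. Let $1\le r\le\min\{m,d\}$ be an integer. Consider deterministic parameters with $\operatorname{rank}\Delta_i\le r$ for all $i$.*

*(a) If $n\ge r$ and $Nn\ge d$, every estimator has $\sup\mathbb E\,\mathrm{Err}\ge\mathcal R/3$.*

*(b) Suppose either that $n\le r$ and $\ell=\min\{m,d\}$, or that $Nn<d$ and $\ell=\min\{m,d-Nn\}$. For every estimator and every $b<\infty$, some parameters give $\mathbb P(\varsigma_\ell(\widehat W-W^*)>b)\ge1/2$. This holds even when $\sigma=0$.*

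Thus $\mathcal R$ is the minimax rate throughout the range of Theorem 1. For comparison, separate least squares on each client has error $\sigma^2mp/n$. When $m,d\gg r$, part (b) shows that any guarantee like Theorem 1(a) requires $n>r$ and $Nn\ge d-O(r)$. The proof is in Appendix F.

## 5 Related Work

Model (1) is that of Block et al. (2024), extended to rectangular and asymmetric adapters. He, Chen, and Feng (2026) obtain finite-sample results with an unknown base, but they start from an estimate of each client's full matrix and assume that benign adapters nearly share a row space. When adapters are sparse instead of low-rank, coordinatewise medians of local estimates are minimax optimal up to logarithms (Huang et al. 2023). That method relies on a known basis and on more than $d$ examples per client. Appendix A credits the tools that we use and compares the guarantees in a table.

## 6 Conclusion

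An adaptable base can be learned in polynomial time, at the minimax prediction rate, from a number of examples per client proportional to the adapter rank. No diversity, incoherence or signal-strength condition is needed. The private adapters limit each client's influence on the base, and the shared metric stops the base from settling far from the truth in many directions.

---

## A Additional Related Work

The client step is matrix iteratively reweighted least squares (Fornasier, Rauhut, and Ward 2011; Mohan and Fazel 2012). The loss that it induces is quadratic in small singular values and logarithmic in large ones. Kümmerle and Mayrink Verdun (2021) use this loss for matrix completion and prove local convergence.

The metric step is a regularized relative of Tyler's (1987) scatter estimator and of radial isotropic position (Hardt and Moitra 2013). For vector data, Kent and Tyler (1991) showed that estimating scatter jointly with location can make a redescending estimator unique. Proposition 1 is a result of this kind for regression with low-rank errors.

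Jiang and Sarkar (2026) minimize out private LoRA adapters and show that a stationary adapter filters its tangent directions out of the base gradient. The map $\psi$ in Appendix E is a soft filter of this type.

Condition (D1) below is a quantitative analogue of a lossy rank condenser (Forbes and Guruswami 2015). The spectral sum in Lemma 4 is a finite double operator integral (Birman and Solomyak 2003). The final thresholding step and the type of bound in Lemma 3 come from Bunea, She, and Wegkamp (2011).

Two other models are nearby. In shared-representation learning the common object is a low-dimensional subspace (Tripuraneni, Jin, and Jordan 2021), whereas our base has full rank. Panel regression with interactive effects has a low-rank nuisance term, and Moon and Weidner (2018) treat it by nuclear-norm methods.

| Work | Examples per client | Adapters | Efficient guarantee |
|---|---|---|---|
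| Block et al. (2024) | infinite | symmetric, in general position | two tasks |
| He, Chen, and Feng (2026) | enough for a local estimate | nearly common row space | convex program |
| Huang et al. (2023), main theorem | $\gtrsim d\log d$ | sparse | any $N$ |
| **wFedLoRA** | $\gtrsim r$ | any, of average rank $r$ | any $N\gtrsim d/n$ |

## B Discussion on wFedLoRA

**The weights are adapters.** Write $\Omega_i^{-1}=I+V_iV_i^\top$ and $A_i=(tQ)^{1/2}R_i$. By the ridge regression identity, client $i$'s term in (2) equals

$$\min_{U_i}\ \|A_i-U_iV_i^\top\|_F^2+\|U_i\|_F^2+\log\det(I+V_i^\top V_i).$$

The client thus fits a factored adapter to its whitened residual, with weight decay on one factor and a log-determinant penalty on the other.

**The metric is needed.** Suppose that $Q$ is frozen at $I$. Take $m=d=p$, $X_i=I$, $\nu=1$, $W^*=0$, $N=\lfloor k\rfloor$ and no noise. For any $a\ge N$, let

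$$\Delta_i=\Big(a+\frac{N-1}{a}\Big)e_ie_i^\top,\qquad W=a\sum_{j\le N}e_je_j^\top,\qquad t=1.$$

All the matrices $R_i\Omega_i$ are diagonal. In coordinate $j\le N$, client $j$ contributes $(N-1)/a$ and every other client contributes $-1/a$. Hence $\sum_iR_i\Omega_i=0$ and $W^+=W$. Also $\operatorname{tr}M\le N\le k$, so $t=1$ remains optimal. This fixed point has arbitrarily large error in $\Theta(d)$ directions, although $r=1$.

## C Hyperparameters

| Symbol | Role | Value |
|---|---|---|
| $\mu$ | design constant | $\gamma/900$ |
| $\alpha$ | metric penalty and stopping tolerance | $2^{-16}\mu^4$ |
| $k$ | scale penalty | $\mu p/8$ |
| $\zeta$ | relative noise level | $2^{-10}\mu^2$ |
| $\nu$ | threshold | $6\zeta^{-1}\sigma\sqrt{(m+p)/n}$ |

Note that $2\zeta^2=\alpha/8$. Assumption 1 forces $\gamma\le1$.

## D Proof of Theorem 1

Define $\operatorname{cap}(A)=\sum_j\min\{\varsigma_j(A)^2,1\}$. By the Eckart–Young theorem, $\operatorname{cap}(A)=\min_L\{\operatorname{rank}L+\|A-L\|_F^2\}$. Therefore $\operatorname{cap}(A)\le\|A\|_F^2$ and

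$$\operatorname{cap}(A+L)\le\operatorname{cap}(A)+\operatorname{rank}L,\qquad \operatorname{cap}(A+B)\le2\operatorname{cap}(A)+2\|B\|_F^2.\tag{3}$$

The core of the argument is the following deterministic statement, proved in Appendix E.

**Proposition 1.** *Let $\mu\in(0,1]$ and $\nu>0$. Define $\alpha,k,\zeta$ from $\mu$ as in Appendix C, and let $1\le r\le\alpha p/2$. Assume:*

- *(D1) $\operatorname{av}X_iX_i^\top\preceq I$, and $\operatorname{av}\operatorname{cap}(FX_i)\ge\mu\min\{\operatorname{cap}(F),p\}$ for every matrix $F$ with $d$ columns.*
- *(D2) $Y_i=W^\circ X_i+L_i'+Z_i'$, where $\operatorname{av}\operatorname{rank}L_i'\le r$, $\max_i\|Z_i'\|\le\zeta\nu$ and $\|\operatorname{av}Z_i'X_i^\top\|_F^2\le r\nu^2$.*

*Then $\widehat W-W^\circ=L+E^\circ$, with $\operatorname{rank}L\le2^{30}\mu^{-7}r$ and $\|E^\circ\|_F^2\le2^{13}\mu^{-3}r\nu^2$.*

We also use a standard tail bound. If $\xi\in\mathbb R^D$ is $1$-sub-Gaussian and $g$ is an independent standard Gaussian vector, then $\mathbb Ee^{\|\xi\|^2/4}=\mathbb Ee^{\langle g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{D/2}$. Hence

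$$\mathbb P(\|\xi\|^2>2D+4u)\le e^{-u}.\tag{4}$$

**Lemma 1 (Descent).** *The client step minimizes $J$ over $(\Omega_i)$. The server step minimizes $J$ jointly over $(W,t,Q)$. The number of rounds is at most $1+\alpha^{-1}\big(1+k\log(1+\operatorname{av}\|Y_i\|_F^2/\nu^2)\big)$.*

*Proof.* For $H\succeq0$, the function $\operatorname{tr}(H\Omega)-\log\det\Omega$ is minimized over $0\prec\Omega\preceq I$ at $\Omega=w(H)$. Indeed, in an eigenbasis of $H$, Hadamard's inequality reduces the problem to diagonal $\Omega$, and then to scalars. This gives the client step. It also gives the optimal $Q$ for fixed $W$ and $t$.

The matrix $W^+$ solves the normal equations for every $t$ and $Q$. After substituting $W^+$ and the optimal $Q$, the derivative of $J$ in $\log t$ is $\sum_j\min\{t\varsigma_j(M),\alpha\}-k$. This is nondecreasing in $t$, so $t^+$ is optimal.

Every term of (2) is nonnegative. At the initial point with $\Omega_i=I$, we have $J\le1+k\log(1+\operatorname{av}\|Y_i\|_F^2/\nu^2)$. Each round except the last lowers $J$ by more than $\alpha$. ∎

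**Lemma 2 (Design).** *If $n\ge C$ and $Nn\ge Cd$, then with probability at least $1-3e^{-cNn}$, (D1) holds with $\mu=\gamma/900$ and $\Sigma:=\operatorname{av}X_iX_i^\top\succeq\frac\gamma4I$.*

*Proof.* (i) *Covariance.* Apply Bernstein's inequality on a $1/4$-net of the sphere (Vershynin 2018, Sections 2.8 and 4.4). With probability at least $1-2e^{-cNn}$, the pooled empirical covariance is within $\gamma/2$ of its mean in operator norm. That mean lies between $\gamma I$ and $I$. Thus $\frac\gamma4I\preceq\Sigma\preceq I$.

(ii) *Subspaces.* Fix $1\le q\le p$ and integers $s_1,\dots,s_N\ge0$ with sum $s$. For $V\in\mathbb R^{d\times q}$ and $U_i\in\mathbb R^{q\times s_i}$, all of operator norm at most $1$, put

$$\Theta(U,V)^2=\sum_i\|U_i^\top V^\top\widetilde X_i\|_F^2.$$

For fixed arguments, $\Theta$ is the norm of a $1$-sub-Gaussian vector in $\mathbb R^{sn}$. It is a seminorm in $V$ and also in $U=(U_i)$. So its supremum is at most $4$ times its maximum over $1/2$-nets of the two unit balls, where $U$ carries the norm $\max_i\|U_i\|$. These nets have at most $5^{qd}$ and $5^{qs}$ points.

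Apply (4) with $u=2q(d+s)+N+s+q+u_0$, where $u_0=\gamma Nn/512$. Since $\sum_{(s_i)}e^{-N-s}\le1$ and $\sum_qe^{-q}\le1$, a union bound covers all $q$ and $(s_i)$ with failure probability $e^{-u_0}$. Using $q\le n$, we obtain

$$\frac{\sup\Theta^2}{2Nn}\le\frac{112s}{N}+\frac{32q(2d+N+1+u_0)}{Nn}\le\frac{112s}{N}+\frac{\gamma q}{8}.$$

Now let $V$ have $q$ orthonormal columns. Let $U_i$ hold the $s_i$ left singular vectors of $V^\top X_i$ with singular value above $1$. Then

$$\operatorname{cap}(V^\top X_i)=s_i+\|V^\top X_i\|_F^2-\|U_i^\top V^\top X_i\|_F^2.$$

The average $a$ of the left side satisfies both $a\ge s/N$ and $a\ge\gamma q/8-111s/N$. Hence $a\ge\gamma q/896\ge\mu q$.

(iii) *General $F$.* The map $\Lambda(H)=\operatorname{av}\operatorname{tr}\min\{X_i^\top HX_i,1\}$ is concave and monotone on $H\succeq0$, because $\min\{x,1\}$ is concave and nondecreasing. Also $\Lambda(F^\top F)=\operatorname{av}\operatorname{cap}(FX_i)$.

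Scale $\min\{F^\top F,1\}$ down to a matrix $H$ of trace $\min\{\operatorname{cap}(F),p\}$. Its eigenvalue vector lies in $\{v\in[0,1]^d:\sum_jv_j\le p\}$, whose vertices are $0/1$ vectors. So $H$ is a convex combination of projectors of rank at most $p$. By (ii), $\Lambda(F^\top F)\ge\Lambda(H)\ge\mu\operatorname{tr}H$. ∎

**Lemma 3 (Thresholding).** *Let $R=H+Z$ have $p$ columns, and let $P$ project onto its left singular vectors with singular value above $\nu$. Then $\|PR-H\|_F^2\le2p\nu^2+2\|Z\|_F^2$. If $\|Z\|\le\nu/2$, then*

$$\operatorname{rank}P\le4\operatorname{cap}(H/\nu),\qquad\|PR-H\|_F^2\le4\nu^2\operatorname{cap}(H/\nu).$$

*Proof.* Rescale so that $\nu=1$. The first bound follows from $PR-H=Z-(I-P)R$.

Suppose $\|Z\|\le1/2$. By Weyl's inequality, $H$ has at least $\operatorname{rank}P$ singular values above $1/2$. This gives the rank bound, and so $\|PZ\|_F^2\le\operatorname{cap}(H)$. Since $\|(I-P)H\|\le3/2$, we also have $\|(I-P)H\|_F^2\le\frac94\operatorname{cap}((I-P)H)\le\frac94\operatorname{cap}(H)$. Finally, $PR-H=PZ-(I-P)H$ is an orthogonal sum. ∎

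*Proof of Theorem 1.* Lemma 1 bounds the number of rounds. Condition on inputs for which the conclusion of Lemma 2 holds.

(i) *Oracle base.* Set

$$W^\circ=W^*+(\operatorname{av}Z_iX_i^\top)\Sigma^{-1},\qquad Z_i^\circ=Z_i-(W^\circ-W^*)X_i.$$

Then $\operatorname{av}Z_i^\circ X_i^\top=0$. The arrays $((W^\circ-W^*)X_i)_i$ and $(Z_i^\circ)_i$ are complementary orthogonal projections of $(Z_i)_i$, so both are $\sigma/\sqrt{2n}$-sub-Gaussian. The first lies in a subspace of dimension $md$. By (4), with probability at least $1-e^{-md}$,

$$\tfrac\gamma4\|W^\circ-W^*\|_F^2\le\operatorname{av}\|(W^\circ-W^*)X_i\|_F^2\le\frac{3\sigma^2md}{Nn}.\tag{5}$$

(ii) *Noisy clients.* Let $\beta_i$ be the indicator of $\|Z_i^\circ\|>\zeta\nu$. Using $1/4$-nets of the two unit spheres,

$$\mathbb E\beta_i\le9^{m+p}e^{-n\zeta^2\nu^2/(4\sigma^2)}\le e^{-6(m+p)}.$$

Put $\varepsilon=\operatorname{av}\beta_i(p+\|Z_i^\circ\|_F^2/\nu^2)$. By (4), $\mathbb E\|Z_i^\circ\|_F^4\le Cp^2\nu^4$. Cauchy–Schwarz then gives $\mathbb E\varepsilon\le Cpe^{-3(m+p)}$. So $\varepsilon\le1$ with probability at least $1-Ce^{-(m+p)}$.

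(iii) *Base.* On these events, take $Z_i'=(1-\beta_i)Z_i^\circ$ and $L_i'=\Delta_iX_i+\beta_iZ_i^\circ$. The average rank of $L_i'$ is at most $r+\varepsilon\le2r$. Since $\Sigma\preceq I$,

$$\|\operatorname{av}Z_i'X_i^\top\|_F^2=\|\operatorname{av}\beta_iZ_i^\circ X_i^\top\|_F^2\le\operatorname{av}\beta_i\|Z_i^\circ\|_F^2\le\nu^2.$$

So Proposition 1 applies with $2r$ in place of $r$. Together with (5), it proves (a). None of the events above involves the adapters, which is why they may depend on the data.

(iv) *Prediction.* We have $R_i=H_i+Z_i^\circ$ with $H_i=(\Delta_i-L-E^\circ)X_i$. By (3), $\operatorname{av}\operatorname{cap}(H_i/\nu)\le Cr$. Also $\widehat\Delta_iX_i-H_i=(P_iR_i-H_i)X_i^\dagger X_i$, and $X_i^\dagger X_i$ is a projector. Apply the first bound of Lemma 3 when $\beta_i=1$ and the other two when $\beta_i=0$. This gives

$$\operatorname{av}\|\widehat\Delta_iX_i-H_i\|_F^2\le Cr\nu^2+2\varepsilon\nu^2,\qquad\operatorname{av}\operatorname{rank}\widehat\Delta_i\le Cr+\varepsilon.$$

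Since $\mathrm{Err}=2\operatorname{av}\|\widehat\Delta_iX_i-H_i+(W^\circ-W^*)X_i\|_F^2$, part (b) follows from (5).

(v) *Expectation.* For any inputs and any $\widehat W$, the first bound of Lemma 3, with noise $Z_i$, gives $\mathrm{Err}\le4p\nu^2+4\operatorname{av}\|Z_i\|_F^2$. The right side has $L^2$ norm at most $Cp\nu^2$. The total failure probability is at most $Ce^{-cp}$. The failure event therefore contributes at most $Cpe^{-cp/2}\nu^2\le C\mathcal R$ to $\mathbb E\,\mathrm{Err}$. ∎

## E Why Approximate Fixed Points Are Optimal: Technical Analysis and Intuition

### E.1 Setup

Define the reweighted residual and its covariance by

$$\psi(A)=A\,w(A^\top A),\qquad\phi(A)=\psi(A)A^\top=\min\{AA^\top,1\}.$$

Thus $\psi$ replaces each singular value $\varsigma$ by $\min\{\varsigma,1/\varsigma\}$, and $\operatorname{tr}\phi(A)=\operatorname{cap}(A)$.

Let $(W,t,Q)$ be the state sent out in the last round, so that $W=\widehat W$. Put

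$$A_i=(tQ)^{1/2}R_i,\qquad G=\operatorname{av}\psi(A_i)X_i^\top,\qquad\Phi=\operatorname{av}\phi(A_i).$$

Taking $F$ to be a unit row vector in (D1) gives $\operatorname{av}X_iX_i^\top\succeq\mu I$, so every round is well defined.

### E.2 Three Matrix Inequalities

The first inequality bounds the effect of a low-rank shift of any size.

**Lemma 4.** *For all $A$ and $L$, $\|\psi(A+L)-\psi(A)\|_F^2\le4\operatorname{rank}L$.*

*Proof.* For real $a,b$, let $g(a)=a\,w(a^2)$ and

$$\chi(a,b)=\Big|\frac1{a-\mathrm i}-\frac1{b-\mathrm i}\Big|=\frac{|a-b|}{\sqrt{(1+a^2)(1+b^2)}}.$$

We have $\chi(1/a,1/b)=\chi(a,b)$. If $|a|\le1\le|b|$, then $\chi(a,1/b)\le\chi(a,b)$, because $(ab-1)^2-(a-b)^2=(1-a^2)(1-b^2)\le0$. Since $g$ takes values in $[-1,1]$, it follows that

$$|g(a)-g(b)|\le2\chi(g(a),g(b))\le2\chi(a,b).$$

Let $\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, and let $\mathcal B$ be the same dilation of $A+L$. Then $g(\mathcal A)$ and $g(\mathcal B)$ are the dilations of $\psi(A)$ and $\psi(A+L)$. With orthonormal eigenpairs $(a_j,u_j)$ of $\mathcal A$ and $(b_l,v_l)$ of $\mathcal B$, every complex-valued function $\eta$ satisfies

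$$\|\eta(\mathcal A)-\eta(\mathcal B)\|_F^2=\sum_{j,l}|\eta(a_j)-\eta(b_l)|^2\langle u_j,v_l\rangle^2.$$

Comparing these sums term by term gives

$$2\|\psi(A+L)-\psi(A)\|_F^2\le4\|D\|_F^2,\qquad D=(\mathcal A-\mathrm iI)^{-1}-(\mathcal B-\mathrm iI)^{-1}.$$

By the resolvent identity, $\operatorname{rank}D\le2\operatorname{rank}L$. Since $|(a-\mathrm i)^{-1}-\mathrm i/2|=1/2$ for every real $a$, we have $\|D\|\le1$. Hence $\|D\|_F^2\le2\operatorname{rank}L$. ∎

The second shows that the reweighted residual still correlates with the error.

**Lemma 5.** *If $\|Z\|\le\zeta\le1/3$, then $\langle\psi(B+Z)-Z,B\rangle\ge\frac12\operatorname{cap}(B)-\frac\zeta2\|B\|_F^2$.*

*Proof.* Let $A=B+Z$. Let $P$ project onto the $s$ left singular vectors of $A$ with singular value above $1$. Then

$$\psi(A)-Z=(I-P)B+P\psi(A)-PZ.$$

We have $\langle P\psi(A),A\rangle=s$, and $P\psi(A)$ has nuclear norm at most $s$. So $\langle P\psi(A),B\rangle\ge(1-\zeta)s$. Also $\langle PZ,B\rangle\le\zeta\sqrt s\|B\|_F\le\frac\zeta2(s+\|B\|_F^2)$. The inner product in the statement is therefore at least

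$$\|(I-P)B\|_F^2+(1-\tfrac{3\zeta}2)s-\tfrac\zeta2\|B\|_F^2.$$

To finish, use $\operatorname{cap}(B)\le s+\|(I-P)B\|_F^2$. ∎

The third relates $\phi(A)$ on a subspace to the part of $A$ in that subspace.

**Lemma 6.** *Let $\Pi$ and $T$ be projectors.*

*(a) $\operatorname{tr}(\Pi\phi(A))\le\operatorname{cap}(\Pi A)$.*

*(b) If $\|(I-\Pi)AT\|\le\kappa$, then $\operatorname{cap}(\Pi AT)\le(2+\kappa^2)\operatorname{tr}(\Pi\phi(A))$.*

*Proof.* (a) Both $\phi(A)\preceq I$ and $\phi(A)\preceq AA^\top$ hold. So $u^\top\phi(A)u\le\min\{1,\|A^\top u\|^2\}$ for unit $u$. Sum over an orthonormal basis of the range of $\Pi$ consisting of eigenvectors of $\Pi AA^\top\Pi$.

(b) Since $\min\{x,1\}\ge x/(1+x)$ and $AA^\top\succeq ATA^\top$,

$$\phi(A)\succeq I-(I+AA^\top)^{-1}\succeq I-(I+ATA^\top)^{-1}=AT(I+TA^\top AT)^{-1}TA^\top.$$

With $H=\Pi AT$, we have $TA^\top AT\preceq H^\top H+\kappa^2I$. Thus

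$$\operatorname{tr}(\Pi\phi(A))\ge\sum_j\frac{\varsigma_j(H)^2}{1+\kappa^2+\varsigma_j(H)^2}\ge\frac{\operatorname{cap}(H)}{2+\kappa^2}.\qquad∎$$

### E.3 What the Stopping Rule Certifies

Let $\Pi_Q$ project onto the eigenvectors of $Q$ with eigenvalue at most $1/2$, and let $h$ be its rank.

**Lemma 7.** *Under (D1), the last round satisfies:*

- *(S1) $\|G\|_F^2\le\alpha$.*
- *(S2) $\Phi\preceq4\alpha I$.*
- *(S3) $\operatorname{tr}(\Pi_Q\Phi)\ge\alpha h/2-\alpha$.*
- *(S4) $\operatorname{tr}\Phi\le2k+2\alpha$. If $t\le\nu^{-2}/2$, then $\operatorname{tr}\Phi\ge k/2-\alpha$.*

*Proof.* Hold $\Omega_i=w(A_i^\top A_i)$ fixed. By Lemma 1 and the stopping rule, every feasible move of $(W,t,Q)$ changes $J$ by at least $-\alpha$. Apply this to the following moves.

| Move | Change in $J$ |
|---|---|
| $W\to W+(tQ)^{-1/2}G$ | at most $-\lVert G\rVert_F^2$ |
| $Q\to Q^{1/2}(I-\frac12uu^\top)Q^{1/2}$, with $u$ a unit vector | $-\frac12u^\top\Phi u+\alpha\log2$ |
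| $Q\to Q^{1/2}(I+\Pi_Q)Q^{1/2}$ | $\operatorname{tr}(\Pi_Q\Phi)-\alpha h\log2$ |
| $t\to t/2$ | $-\frac12\operatorname{tr}\Phi+k\log2$ |
| $t\to2t$, if $t\le\nu^{-2}/2$ | $\operatorname{tr}\Phi-k\log2$ |

In the first row, the exact change is $-2\|G\|_F^2+\operatorname{av}\operatorname{tr}(GX_i\Omega_iX_i^\top G^\top)$, and $\operatorname{av}X_i\Omega_iX_i^\top\preceq I$. The claims follow from $1/2\le\log2\le1$. ∎

### E.4 From Stationarity to Recovery

*Proof of Proposition 1.* Let $F=(tQ)^{1/2}(W^\circ-W)$. In this proof, write $L_i=(tQ)^{1/2}L_i'$, $Z_i=(tQ)^{1/2}Z_i'$ and $r_i=\operatorname{rank}L_i$. Since $tQ\preceq\nu^{-2}I$, condition (D2) gives

$$A_i=FX_i+L_i+Z_i,\qquad\|Z_i\|\le\zeta,\qquad\|\operatorname{av}Z_iX_i^\top\|_F\le\sqrt r.$$

Let $\Pi$ project onto the $q$ left singular vectors of $F$ with singular value above $1$. Put $F_0=(I-\Pi)F$, $f=\|F_0\|_F$ and $B_i=F_0X_i$. Then

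$$\operatorname{cap}(\Pi F)=q,\qquad\operatorname{cap}(F_0)=f^2,\qquad\operatorname{cap}(F)=q+f^2,\qquad\operatorname{av}\|B_i\|_F^2\le f^2.$$

*Step 1: a coarse bound.* By (D1), (3) and (S4),

$$\mu\min\{q+f^2,p\}\le r+2\operatorname{tr}\Phi+2\zeta^2p\le\tfrac12\mu p+5\alpha p<\mu p.$$

So $q+f^2<p$. Condition (D1) now gives

$$\operatorname{av}\operatorname{cap}(B_i)\ge\mu f^2,\qquad\operatorname{av}\operatorname{cap}(\Pi FX_i)\ge\mu q.\tag{6}$$

*Step 2: small singular values.* The matrix $A_i-(B_i+Z_i)$ has rank at most $q+r_i$. By Lemma 4, $\psi(A_i)=\psi(B_i+Z_i)+D_i$ with $\operatorname{av}\|D_i\|_F^2\le4(q+r)$. Lemma 5, (6) and Cauchy–Schwarz give

$$\begin{aligned}\langle G,F_0\rangle&=\operatorname{av}\langle\psi(B_i+Z_i)-Z_i,B_i\rangle+\langle\operatorname{av}Z_iX_i^\top,F_0\rangle+\operatorname{av}\langle D_i,B_i\rangle\\&\ge\tfrac{\mu-\zeta}2f^2-\sqrt r\,f-2\sqrt{q+r}\,f.\end{aligned}$$

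By (S1), the left side is at most $\sqrt\alpha f\le\sqrt rf$. Since $\zeta\le\mu/2$,

$$f^2\le256\mu^{-2}(q+r).\tag{7}$$

*Step 3: large singular values.* Put $K^2=2^{10}\mu^{-3}$. Consider the span of the rows of $L_i$ and the right singular vectors of $B_i$ with singular value above $K$. Let $T_i$ project onto its orthogonal complement. Then

$$\operatorname{rank}(I-T_i)\le r_i+\|B_i\|_F^2/K^2,\qquad L_iT_i=0,\qquad\|B_iT_i\|\le K.$$

It follows that $\|(I-\Pi)A_iT_i\|\le K+1$ and $\Pi FX_iT_i=\Pi A_iT_i-\Pi Z_iT_i$. Since $2+(K+1)^2\le2K^2$, (3) and Lemma 6(b) give

$$\operatorname{cap}(\Pi FX_i)\le r_i+\frac{\|B_i\|_F^2}{K^2}+4K^2\operatorname{tr}(\Pi\phi(A_i))+2\zeta^2q.$$

Average over $i$, and use (6) and (S2):

$$\mu q\le r+f^2/K^2+(16K^2\alpha+2\zeta^2)q.$$

Here $16K^2\alpha=\mu/4$ and $2\zeta^2\le\mu/4$. With (7), we obtain

$$q\le\frac2\mu\Big(r+\frac{f^2}{K^2}\Big)\le\frac{2r}\mu+\frac{q+r}2.$$

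Hence

$$q\le5r/\mu,\qquad f^2\le1536\,r/\mu^3.\tag{8}$$

*Step 4: the metric.* Let $\rho=q+r+2f^2$. By (8), $\rho+\alpha\le2^{12}r/\mu^3$. For any projector $\Pi'$, Lemma 6(a) and (3) give

$$\operatorname{tr}(\Pi'\Phi)\le q+r+\operatorname{av}\|\Pi'(B_i+Z_i)\|_F^2\le\rho+\tfrac\alpha8\min\{\operatorname{rank}\Pi',p\}.\tag{9}$$

Suppose that $t\le\nu^{-2}/2$. Then (S4) and (9) with $\Pi'=I$ give $\mu p/16\le\rho+\alpha+\alpha p/8$. But $r\le2^{-17}\mu^4p$ implies $\rho+\alpha\le\mu p/32$, and $\alpha p/8<\mu p/32$. This is a contradiction, so $t>\nu^{-2}/2$.

Next, (S3) and (9) with $\Pi'=\Pi_Q$ give $\frac38\alpha h\le\rho+\alpha$. Thus $h\le\frac83\,2^{28}\mu^{-7}r$, and $q+h\le2^{30}\mu^{-7}r$.

*Step 5: undoing the whitening.* Write

$$W^\circ-W=(tQ)^{-1/2}(\Pi F+\Pi_QF_0)+(tQ)^{-1/2}(I-\Pi_Q)F_0.$$

The first term has rank at most $q+h$. On the range of $I-\Pi_Q$, the eigenvalues of $tQ$ exceed $\nu^{-2}/4$. So the second term has squared Frobenius norm at most $4\nu^2f^2\le2^{13}\mu^{-3}r\nu^2$. ∎

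### E.5 Intuition

A client discounts the large directions of its residual, because they may belong to its adapter. This protects the base from adapters of any size. It also hides large errors of the base, as the example in Appendix B shows.

The server can detect those errors, because they recur in the same output directions across clients. It shrinks the metric in those directions until the errors are small enough to be seen and corrected. Adapters can mask or imitate such errors only by spending rank on them, which they can afford in $O(r)$ directions.

## F Additional Results

**Corollary 1 (A new client).** *Suppose that Theorem 1(a) holds. A new client has an adapter $\Delta$ of rank at most $r$ and $n'\ge Cd$ fresh examples. These satisfy Assumption 1 with $N=1$ and noise level $\sigma'$. The client runs the final step of wFedLoRA with threshold $\nu'=12\sigma'\sqrt{(m+d)/n'}$. Then, with probability at least $1-Ce^{-cd}$,*

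$$\|\widehat W+\widehat\Delta-W^*-\Delta\|_F^2\le C\sigma'^2\,\frac{r(m+d)}{n'}+C\mathcal R.$$

*Proof.* The net arguments of Appendix D give $\frac\gamma4I\preceq XX^\top\preceq I$ and $\|Z\|\le\nu'/2$ with the stated probability. The residual is $H+Z$ with $H=(\Delta-L-E)X$. By (3), $\nu'^2\operatorname{cap}(H/\nu')\le Cr\nu'^2+\|E\|_F^2$. Apply Lemma 3 and the lower bound on $XX^\top$. ∎

**Corollary 2 (Corrupted clients).** *Suppose that an adversary replaces all responses of an $\epsilon$ fraction of the clients. Then Theorem 1(a) holds with $r+\epsilon p$ in place of $r$, in both its hypothesis and its conclusion.*

*Proof.* Each corrupted $Y_i$ changes by a matrix of rank at most $p$. Add this matrix to $L_i'$ in (D2). ∎

**Proof of Theorem 2.** (a) Consider three linear families of admissible parameters:

1. $W^*=0$, with each $\Delta_i$ supported on its first $r$ columns.
2. $W^*=0$, with each $\Delta_i$ supported on its first $r$ rows.
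3. $W^*$ free, with every $\Delta_i=0$.

The linear map from the free entries to the noiseless responses almost surely has rank $D=Nrm$, $Nrp$ and $md$, respectively. Let $a_1,\dots,a_D$ be its nonzero singular values. Give the free entries independent $N(0,\tau^2)$ priors. Conditionally on the inputs, the Bayes risk is

$$\frac1{Nn}\sum_{j\le D}\frac{\sigma^2\tau^2a_j^2}{\sigma^2+\tau^2a_j^2}.$$

This increases to $\sigma^2D/(Nn)$ as $\tau\to\infty$. By monotone convergence, each of the three limits bounds the minimax risk from below. They sum to $\mathcal R$.

(b) Let $\Gamma$ be an $\ell\times\ell$ standard Gaussian matrix and let $H$ be fixed. If $\varsigma_\ell(\tau\Gamma-H)\le b$, then some column lies within $\sqrt\ell\,b$ of the span of the others. Conditioning on the other columns and taking a union bound gives

$$\mathbb P\big(\varsigma_\ell(\tau\Gamma-H)\le b\big)\le\ell^{3/2}b/\tau.\tag{10}$$

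Give $W^*$ independent $N(0,\tau^2)$ entries, with $\tau$ so large that (10) is at most $1/4$.

If $Nn<d$, take all $\Delta_i=0$. Given the data, the restriction of $W^*$ to the orthogonal complement of the inputs still has its Gaussian prior. Apply (10) to an $\ell\times\ell$ block of this restriction.

If $n\le r$, fill the first $r$ columns of each $\Delta_i$ with independent $N(0,\tau'^2)$ entries, and the rest with zeros. Given the inputs, $\Delta_i\widetilde X_i$ is almost surely a nondegenerate Gaussian matrix of scale $\tau'$. Let $\tau'\to\infty$. By dominated convergence, removing the shifts $W^*\widetilde X_i$ changes the joint law of $W^*$ and the data by $o(1)$ in total variation. Without these shifts the data are independent of $W^*$, so (10) applies to an $\ell\times\ell$ block of $W^*-\widehat W$.

In both cases $\mathbb P(\varsigma_\ell(\widehat W-W^*)>b)\ge1/2$ under the prior, and hence for some deterministic parameters. ∎

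## Limitations

The analysis covers linear models with vector responses and squared loss, and it assumes known bounds $\sigma$ and $\gamma$. The constants are polynomial in $1/\gamma$ but very large. We have not optimized them or run experiments. Running time is counted in exact arithmetic with eigendecompositions, and each round exchanges dense matrices.

When $n<d$, the prediction guarantee is at the observed inputs, because an adapter is not identifiable outside their span. The rate $\mathcal R$ is optimal for prediction, but we do not claim that its first term is optimal for estimating the base alone. Finally, we recover the base up to rank $O(r)$. Removing this shift requires a diversity condition such as that of Block et al. (2024), which we do not impose.
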